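\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Finite Termination of Relaxed ADMM:\\ Penalty Schedules without Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of the relaxed alternating direction method of multipliers (ADMM) is governed by a penalty parameter and a relaxation parameter. Adaptive relaxed ADMM chooses them so that one step solves a model problem whose two curvatures are scalars. We ask whether an exact solution can still be reached when the curvatures are positive definite matrices. For commuting matrices this is classical, and we show that commutativity is not needed. For almost every pair of curvatures, and every constant relaxation in a nonempty interval $(\gamma_*,2]$, some finite sequence of penalties solves the problem exactly from every starting point. The threshold $\gamma_*$ is given by a discriminant, and in dimension one it is the relaxation used by the adaptive method. Vanilla ADMM never terminates in this way, and no bound on the relaxation below $2$ works for almost every pair. On smooth non-quadratic problems, repeating the penalty sequence gives local quadratic convergence.
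\end{abstract}

\section{Introduction}
Splitting methods solve an optimization problem by treating the terms of its objective one at a time. The alternating direction method of multipliers (ADMM) \cite{GM,GaM} does this for
\begin{equation}\label{eq:prob}
\min_{u\in\R^n,\,v\in\R^m} h(u)+g(v)\quad\text{subject to}\quad Au+Bv=b,
\end{equation}
with closed proper convex $h,g$ and $b\in\R^p$. Its relaxed form \cite{EB} uses penalties $\tau_k>0$ and relaxations $\gamma_k>0$:
\begin{align}
u_{k+1}&=\arg\min_u\ h(u)+\tfrac{\tau_k}{2}\|b-Au-Bv_k+\lambda_k/\tau_k\|^2,\label{eq:u}\\
\tilde u_{k+1}&=\gamma_kAu_{k+1}+(1-\gamma_k)(b-Bv_k),\\
v_{k+1}&=\arg\min_v\ g(v)+\tfrac{\tau_k}{2}\|b-\tilde u_{k+1}-Bv+\lambda_k/\tau_k\|^2,\\
\lambda_{k+1}&=\lambda_k+\tau_k(b-\tilde u_{k+1}-Bv_{k+1}).\label{eq:l}
\end{align}
Vanilla ADMM has $\gamma_k=1$, the usual convergence theory requires $\gamma_k<2$, and $\gamma_k=2$ gives the Peaceman--Rachford method.

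The adaptive relaxed ADMM (ARADMM) of Xu, Figueiredo, Yuan, Studer and Goldstein \cite{ARADMM} is built on an exact calculation. Suppose that the two terms of the dual problem are quadratics with scalar curvatures $\alpha,\beta>0$. By \cite[Proposition 1]{ARADMM}, one step reaches the solution when $\gamma=1+(1+\alpha\beta\tau^2)/((\alpha+\beta)\tau)$. The least such relaxation is
\begin{equation}\label{eq:scalar}
\gamma=1+\frac{2\sqrt{\alpha\beta}}{\alpha+\beta}\le 2,
\end{equation}
and ARADMM evaluates this formula at estimated curvatures.

In an actual quadratic problem the curvatures are matrices, which need not commute. \emph{Can relaxed ADMM still be tuned to reach the exact solution, using finitely many steps and relaxations at most $2$? If so, what replaces \eqref{eq:scalar}?} A suitable step can remove one direction from the error, but without common eigenvectors the following steps bring that direction back.

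\subsection{Overview \& contributions}
We answer the first question affirmatively for almost every strictly convex quadratic problem. In Section~\ref{sec:theory} we define a threshold $\gamma_*$ that extends \eqref{eq:scalar} to matrices. In Section~\ref{sec:matrix} we derive the iteration matrix and show that small relaxations rule out termination. Section~\ref{sec:proofs} contains the main results: every constant relaxation $\gamma>\gamma_*$ admits a terminating sequence of penalties (Theorem~\ref{thm:main}), and $\gamma_*<2$ outside a proper algebraic set of problems (Theorem~\ref{thm:generic}). In Section~\ref{sec:app} we deduce local quadratic convergence on smooth problems and show that three steps suffice when $p=2$. Section~\ref{sec:example} gives an explicit example.

The main theorems are existence results. The penalties depend on the curvature matrices, and for $p\ge3$ we do not bound their number.

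\section{Related work}
With $\gamma=2$ and quadratic terms, \eqref{eq:u}--\eqref{eq:l} is the alternating direction implicit (ADI) iteration \cite{PR}. If the two matrices commute, taking the reciprocal eigenvalues of one of them as penalties gives the exact solution. The role of commutativity is examined in \cite{BV,BVY}. Without it, Pearcy \cite{Pearcy} gave conditions for the convergence of long parameter cycles, and Widlund \cite{Widlund} estimated rates for a class of elliptic problems. We know of no earlier theorem on exact termination for generic noncommuting pairs with $\gamma\le2$.

Optimal fixed parameters for quadratic ADMM are studied in \cite{Ghadimi,Song}. Both papers find one-step termination when one Hessian is a multiple of the identity, which is a commuting case. Finite convergence caused by local polyhedrality is proved in \cite{LFP}. Adaptive rules appear in \cite{AADMM,ARADMM}, and convergence under varying parameters is analyzed in \cite{LT,ABDT,LGF}.

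Termination means that a matrix semigroup contains zero. For finitely generated semigroups this property is undecidable \cite{Paterson}, but our generators form a connected family. Our use of exterior powers follows the theory of dominated splittings and semigroup actions \cite{ST,BG}. Bochi and Morris \cite{BM} make products small, in the absence of domination, by rotating an expanding subspace onto a contracting one. They perturb the matrices to do so, whereas we must reach zero within the given family. We do this with a signed eigenvalue count modeled on the Krein signature \cite{GLR}.

\section{Termination theory}\label{sec:theory}
Let $h$ and $g$ be quadratics with positive definite Hessians, and let $A$ and $B$ have full row rank. Problem \eqref{eq:prob} then has a unique primal-dual solution $(u^*,v^*,\lambda^*)$. The curvatures of its dual are the symmetric positive definite $p\times p$ matrices
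\begin{equation}\label{eq:PQ}
P=A(\nabla^2h)^{-1}A^T\quad\text{and}\quad Q=B(\nabla^2g)^{-1}B^T.
\end{equation}
Every such pair $(P,Q)$ arises in this way. We initialize with $\nabla g(v_0)=B^T\lambda_0$. This relation holds after any step, so an arbitrary initialization costs one more iteration.

A \emph{schedule} is a finite list of parameters $(\tau_k,\gamma_k)$. It \emph{terminates} if it takes every initialization to $(v^*,\lambda^*)$. The next iteration then returns $u^*$, with zero primal and dual residuals. Define
\begin{equation}\label{eq:chi}
L(\tau,\nu)=I-\nu\tau(P+Q)+\tau^2PQ,\qquad \chi(\tau,\nu)=\det L(\tau,\nu),
\end{equation}
and
\begin{equation}\label{eq:gstar}
\gamma_*(P,Q)=1+\sup\{\nu\ge0:\ \chi(\cdot,\nu)\text{ has a multiple root}\}.
\end{equation}
The polynomial $\chi(\cdot,\nu)$ has degree $2p$. It has no real roots at $\nu=0$ and only real roots at $\nu=1$, so a multiple root occurs for some $\nu\in(0,1]$. Thus $\gamma_*-1$ is the largest real zero of the discriminant of $\chi(\cdot,\nu)$, or is infinite if the discriminant vanishes identically. For $p=1$ the discriminant is $\nu^2(\alpha+\beta)^2-4\alpha\beta$, and $\gamma_*$ is exactly \eqref{eq:scalar}.

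\begin{assumption}\label{as}
The relaxation is a constant $\gamma>\gamma_*(P,Q)$.
\end{assumption}

Section~\ref{sec:proofs} shows that this assumption alone guarantees a terminating schedule. We first collect the properties of a single step.

\section{Relaxed ADMM with matrix curvatures}\label{sec:matrix}
\subsection{Dual interpretation}
We use the standard equivalence with Douglas--Rachford splitting on the dual \cite{EB,ARADMM}. Put $\hat h(\zeta)=h^*(A^T\zeta)-\langle\zeta,b\rangle$ and $\hat g(\zeta)=g^*(B^T\zeta)$, where $h^*,g^*$ are the Fenchel conjugates, and let $\hat\lambda=\lambda_k+\tau(b-Au_{k+1}-Bv_k)$. Optimality in the subproblems gives $\nabla\hat h(\hat\lambda)=Au_{k+1}-b$ and $\nabla\hat g(\lambda_k)=Bv_k$. A step with parameters $(\tau,\gamma)$ therefore reads
\begin{equation}\label{eq:drs}
\begin{aligned}
\hat\lambda+\tau\nabla\hat h(\hat\lambda)&=\lambda_k-\tau\nabla\hat g(\lambda_k),\\
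\lambda_{k+1}+\tau\nabla\hat g(\lambda_{k+1})&=\lambda_k+\tau\nabla\hat g(\lambda_k)+\gamma(\hat\lambda-\lambda_k).
\end{aligned}
\end{equation}
Since $\nabla^2\hat h=P$ and $\nabla^2\hat g=Q$, we get $\lambda_{k+1}-\lambda^*=T(\tau,\gamma)(\lambda_k-\lambda^*)$, where
\begin{equation}\label{eq:T}
T(\tau,\gamma)=I-\gamma\tau(I+\tau Q)^{-1}(I+\tau P)^{-1}(P+Q)=L(\tau,-1)^{-1}L(\tau,\gamma-1).
\end{equation}
A schedule terminates if and only if the product of its matrices is zero. This does not depend on $b$ or on the linear terms of the objective.

\subsection{Spectrum of one step}
Set $U=(P+Q)^{-1}$, $V=UPQ$ and $N(\tau)=U/\tau+\tau V$. Then $UL(\tau,\nu)=\tau(N(\tau)-\nu I)$, so $\chi(\tau,\nu)=0$ exactly when $\nu$ is an eigenvalue of $N(\tau)$. Moreover,
\begin{equation}\label{eq:TN}
T(\tau,\gamma)=(N(\tau)+I)^{-1}\big(N(\tau)-(\gamma-1)I\big)=I-\gamma(N(\tau)+I)^{-1}.
\end{equation}
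With $C_P=(I+\tau P)^{-1}(I-\tau P)$, and $C_Q$ defined likewise,
\begin{equation}\label{eq:PR}
T(\tau,2)=(I+\tau Q)^{-1}C_P(I-\tau Q)=(I+\tau Q)^{-1}C_PC_Q(I+\tau Q).
\end{equation}
For $\tau>0$, both $C_P$ and $C_Q$ have norm less than one. Each eigenvalue $\nu$ of $N(\tau)$ thus satisfies $|\nu-1|<|\nu+1|$, that is, $\operatorname{Re}\nu>0$.

\begin{lemma}\label{lem:real}
For $\nu\ge1$, all roots of $\chi(\cdot,\nu)$ are real and positive. For $\nu>1$, the multiplicity of a root $\tau$ is at most $\dim\ker L(\tau,\nu)$.
\end{lemma}
\begin{proof}
Let $s=\sqrt{\nu^2-1}$ and
\[
K=\begin{pmatrix}\nu I&sI\\ sI&\nu I\end{pmatrix}\begin{pmatrix}P&0\\0&Q\end{pmatrix}.
\]
As a product of two positive definite matrices, $K$ is diagonalizable with positive eigenvalues. The two blocks in the first block column of $I-\tau K$ commute, so
\[
\det(I-\tau K)=\det\big((I-\nu\tau P)(I-\nu\tau Q)-s^2\tau^2PQ\big)=\chi(\tau,\nu).
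\]
This proves the first claim, and shows that a root has multiplicity $\dim\ker(I-\tau K)$. A vector $(y,x)$ in this kernel satisfies $(I-\nu\tau P)y=s\tau Qx$ and $(I-\nu\tau Q)x=s\tau Py$. Multiplying the second equation by $I-\nu\tau P$ gives $L(\tau,\nu)x=0$. If $s>0$, the second equation also determines $y$ from $x$.
\end{proof}

\subsection{The role of the relaxation bound}
Without a bound on the relaxation, the question is settled by the classical argument for Richardson's method \cite{Young}. Fix $\tau<1/\|P\|$. Then $C_P\succ0$, so $C_PC_Q$ is similar to a symmetric matrix, and $N(\tau)$ has positive eigenvalues $\nu_1,\dots,\nu_p$. The $p$ steps $(\tau,1+\nu_i)$ terminate by \eqref{eq:TN}. These relaxations generally exceed $2$, however. A bound below $2$ can rule out termination entirely.

\begin{proposition}\label{prop:no}
Suppose that $\Gamma=1$, or that $1<\Gamma<2$ and $(P,Q)$ is sufficiently close to $(I,I)$. There is $c=c(P,Q,\Gamma)>0$ such that $\|\lambda_k-\lambda^*\|\ge c^k\|\lambda_0-\lambda^*\|$ for all choices of $\tau_k>0$ and $\gamma_k\in(0,\Gamma]$.
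\end{proposition}
\begin{proof}
For $\gamma\le1$, the matrix $T(\tau,\gamma)$ is invertible because the spectrum of $N(\tau)$ has positive real part. If $\|P-I\|,\|Q-I\|\le\epsilon\le1$ and $0\le\nu\le\Gamma-1$, then every unit vector $x$ satisfies
\[
x^TL(\tau,\nu)x\ge1-2(\Gamma-1)(1+\epsilon)\tau+(1-3\epsilon)\tau^2.
\]
This is positive for all $\tau$ once $(\Gamma-1)^2(1+\epsilon)^2<1-3\epsilon$. In both cases $T$ extends to a continuous family of invertible matrices on the compact set $[0,\infty]\times[0,\Gamma]$, with $T=I$ at $\tau=0$ and $\tau=\infty$. Its smallest singular value has a positive minimum $c$.
\end{proof}

\section{Proofs of termination theorems}\label{sec:proofs}
Let Assumption~\ref{as} hold, and write $\kappa=\gamma-1$ and $T(\tau)=T(\tau,\gamma)$. For every $\nu\ge\kappa$, the roots of $\chi(\cdot,\nu)$ are simple. They are also positive. For $\nu\ge1$ this is Lemma~\ref{lem:real}, and it persists down to $\nu=\kappa$ because simple roots of a real polynomial cannot leave the real axis and $\chi(0,\nu)\ne0$. Fix an open interval $\I\subset(0,\infty)$ containing the roots of $\chi(\cdot,\kappa)$.

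Choose a real basis in which $U$ and $V$ are block upper triangular, with irreducible pairs of diagonal blocks. Then $T(\tau)$ has the same block form. If each diagonal block is annihilated by some schedule, these schedules together, applied from the last block to the first, annihilate the whole matrix. So it suffices to treat one block.

Until the end of the proof of Theorem~\ref{thm:main}, the symbols $U,V,N,T,p$ refer to this block, and $\chi(\tau,\nu)=\det(U-\nu\tau I+\tau^2V)$. This polynomial divides the original one. The block has the following properties.
\begin{itemize}
\item[(B1)] $U$ and $V$ are invertible and have no common invariant subspace except $0$ and $\R^p$.
\item[(B2)] For $\tau>0$, the real eigenvalues of $N(\tau)$ are positive.
\item[(B3)] For $\nu\ge\kappa$, the roots of $\chi(\cdot,\nu)$ are $0<t_1(\nu)<\dots<t_{2p}(\nu)$, and every $t_j(\kappa)$ lies in $\I$.
\end{itemize}
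The functions $t_j$ are real analytic. As $\nu\to\infty$, we have $\nu^{-p}\chi(\tau,\nu)\to(-\tau)^p$ locally uniformly, so
\begin{equation}\label{eq:ends}
t_j(\nu)\to0\quad(j\le p),\qquad t_j(\nu)\to\infty\quad(j>p).
\end{equation}

By \eqref{eq:TN} and (B2), the positive eigenvalues of $T(\tau)$ are the numbers $\mu=(\nu-\kappa)/(\nu+1)$ for which $\nu>\kappa$ and $t_j(\nu)=\tau$ for some $j$, necessarily unique. We have
\begin{equation}\label{eq:implicit}
\partial_\nu\chi=-t_j'(\nu)\,\partial_\tau\chi,\qquad \partial_\tau\chi\ne0\qquad\text{at }(t_j(\nu),\nu).
\end{equation}
Hence $\mu$ is simple exactly when $t_j'(\nu)\ne0$. We then call the sign of $t_j'(\nu)$ the \emph{type} of $\mu$.

\begin{lemma}\label{lem:ends}
If $0<\tau<t_1(\kappa)$, then $T(\tau)$ has $p$ simple positive eigenvalues, all of type $-1$. If $\tau>t_{2p}(\kappa)$, the same holds with type $+1$.
\end{lemma}
\begin{proof}
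In the first case, \eqref{eq:ends} shows that each of $t_1,\dots,t_p$ takes the value $\tau$ at some $\nu>\kappa$. These $p$ values of $\nu$ are distinct by (B3), so they exhaust the spectrum of $N(\tau)$ and are simple. Each of these functions therefore meets the level $\tau$ exactly once, with nonzero derivative, passing from above to below. The second case is the same with $t_{p+1},\dots,t_{2p}$.
\end{proof}

Call $\tau>0$ \emph{regular} if the eigenvalues of $T(\tau)$ are nonzero and simple, and two of them have equal modulus only if they are complex conjugates.

\begin{lemma}\label{lem:regular}
All but finitely many $\tau>0$ are regular.
\end{lemma}
\begin{proof}
Let $\psi$ be an irreducible factor of $\chi$ in $\C[\tau,\nu]$. Its leading coefficient in $\tau$ is a nonzero constant, since that of $\chi$ is $\det V$. For $\nu\ge\kappa$, its roots in $\tau$ are the $t_j(\nu)$ with $j$ in a fixed nonempty set $J$. Their sum is a polynomial in $\nu$. It is positive and at most $\sum_{j=1}^{2p}t_j(\nu)=\nu\operatorname{tr}V^{-1}$, so it is affine. By \eqref{eq:ends} it cannot be a positive constant. Hence $t_j'(\kappa)\ne0$ for some $j\in J$. By \eqref{eq:implicit}, we have found a point $\tau^\circ=t_j(\kappa)$ such that $\psi(\tau^\circ,\kappa)=0$ and $\kappa$ is a simple eigenvalue of $N(\tau^\circ)$.

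Regard the eigenvalues $\nu_i$ of $N(\tau)$ and $\mu_i=(\nu_i-\kappa)/(\nu_i+1)$ of $T(\tau)$ as algebraic functions of $\tau$. Suppose that $\mu_a\mu_b\equiv\mu_c\mu_d$ with $a\notin\{c,d\}$. Let $\psi$ be an irreducible factor of $\chi$ having $\nu_a$ as a root, with $\tau^\circ$ as above. Monodromy is transitive on the roots of $\psi$, so we can continue the identity analytically until $\nu_a$ is the branch with value $\kappa$ at $\tau^\circ$. At that point all $\mu_i$ are finite and only $\mu_a$ vanishes. This contradicts the identity.

It follows that
\[
\det T(\tau)\prod_{a,b,c,d:\ a\notin\{c,d\}}(\mu_a\mu_b-\mu_c\mu_d)
\]
is not identically zero. It is symmetric in the eigenvalues, hence a rational function of $\tau$. Away from its zeros the eigenvalues are nonzero. They are simple, as we see by taking $b=c=d$. Taking $\mu_b=\bar\mu_a$ and $\mu_d=\bar\mu_c$ shows that $|\mu_a|=|\mu_c|$ forces $\mu_a\in\{\mu_c,\bar\mu_c\}$.
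\end{proof}

Write $\Lambda^rX$ for the $r$th exterior power of a matrix $X$. The step from a rank-one idempotent to the full matrix algebra in the next proof is a variant of a result of Kostant; see \cite[Chapter 1]{Katz}.

\begin{lemma}\label{lem:irred}
For $1\le r\le p$, the matrices $\Lambda^rT(\tau)$, $\tau\in\I$, have no common invariant subspace except $0$ and $\Lambda^r\R^p$.
\end{lemma}
\begin{proof}
Let $Z$ be such a subspace. Since
\[
T(\tau)=(U+\tau I+\tau^2V)^{-1}(U-\kappa\tau I+\tau^2V)
\]
is rational, $Z$ is invariant for every real $\tau$ at which $T$ is defined. Let $\g$ be the Lie algebra of real matrices $X$ for which $\frac{d}{ds}\Lambda^r(I+sX)|_{s=0}$ preserves $Z$. Differentiating $\Lambda^r(T(\tau)^{-1}T(\tau+s))$ at $s=0$ shows that $X(\tau)=T(\tau)^{-1}T'(\tau)\in\g$ wherever $T(\tau)$ is invertible.

The algebra $\g$ acts irreducibly on $\R^p$. Indeed, $T'=TX$ and $T(0)=I$, so a $\g$-invariant subspace is invariant under $T(\tau)$ for small $\tau>0$. By \eqref{eq:TN} it is invariant under $N(\tau)$ for these $\tau$, and hence under $U$ and $V$. Now apply (B1).

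By (B3), $\det T$ has a simple zero at $t_1(\kappa)$. The residue of $X$ there is $(\adj T)T'/(\det T)'$. It belongs to $\g$ and has rank at most one. By Jacobi's formula its trace is one, so it is a rank-one idempotent. Choose a basis in which it is $e_1e_1^T$.

Decompose $\g$ into the eigenspaces of the map $X\mapsto[e_1e_1^T,X]$. These consist, respectively, of block diagonal matrices $\diag(a,M)$, of matrices $we_1^T$ with $w\in E$, and of matrices $e_1w^T$ with $w\in E'$, where $E,E'$ are subspaces of $e_1^\perp$. Since $[\diag(a,M),we_1^T]=(Mw-aw)e_1^T$, we have $ME\subset E$. Thus $\R e_1\oplus E$ is $\g$-invariant, which forces $E=e_1^\perp$. Transposition gives $E'=e_1^\perp$. Finally $[e_ie_1^T,e_1e_j^T]=e_ie_j^T-\delta_{ij}e_1e_1^T$ for $i,j>1$, so $\g$ contains all matrices. The full matrix Lie algebra acts irreducibly on $\Lambda^r\R^p$.
\end{proof}

Let $\mathcal W$ be the set of finite products of matrices $T(\tau)$ with $\tau\in\I$, including the empty product. Let $r$ be the least rank of a member of $\mathcal W$. Since $T(t_1(\kappa))$ is singular, $r<p$. Our goal is to show that $r=0$.

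\begin{lemma}\label{lem:parity}
Suppose that $r\ge1$. Let $\tau\in\I$ be regular, and order the eigenvalues of $T(\tau)$ so that $|\mu_1|\ge\dots\ge|\mu_p|$. Then $|\mu_r|>|\mu_{r+1}|$, and the number of positive eigenvalues among $\mu_1,\dots,\mu_r$ is congruent to $r$ modulo $2$.
\end{lemma}
\begin{proof}
Write a product of rank $r$ as $W_0=XY^T$, with $X,Y\in\R^{p\times r}$. For every $W\in\mathcal W$, the matrix $W_0WW_0=X(Y^TWX)Y^T$ has rank at least $r$. Therefore
\[
f(W):=\det(Y^TWX)=\langle y,(\Lambda^rW)x\rangle\ne0,
\]
where $x$ and $y$ are the wedge products of the columns of $X$ and $Y$. Because $\I^k$ is connected, $f$ has a single sign $\varepsilon_k$ on all products of $k$ factors.

Take $\tau'\in\I$ with $\tau'<t_1(\kappa)$. By Lemma~\ref{lem:ends}, $f(T(\tau')^k)$ is a nonvanishing real linear combination of $k$th powers of positive numbers. Hence $\varepsilon_k$ is eventually constant. Consequently, for any $W_1,W_2\in\mathcal W$, the sequence
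\begin{equation}\label{eq:seq}
f\big(W_2T(\tau)^kW_1\big)=\sum_{|J|=r}c_J\,\mu_J^k,\qquad \mu_J=\prod_{i\in J}\mu_i,
\end{equation}
eventually has constant sign. Here $c_J=\langle(\Lambda^rW_2)^Ty,\ \Pi_J(\Lambda^rW_1)x\rangle$, and $\Pi_J$ is the coordinate projection for $J$ in the basis of wedge products of eigenvectors of $T(\tau)$. By Lemma~\ref{lem:irred}, the vectors $(\Lambda^rW_1)x$ span $\Lambda^r\R^p$, and so do the vectors $(\Lambda^rW_2)^Ty$. We can therefore choose $W_1,W_2$ so that $c_{J_0}\ne0$ for $J_0=\{1,\dots,r\}$.

Suppose that $|\mu_r|=|\mu_{r+1}|$. By regularity, $\mu_{r+1}=\bar\mu_r$ is not real, and $\mu_1\cdots\mu_{r-1}$ is real. Exactly two terms of \eqref{eq:seq} have bases of maximal modulus, and they are conjugate. After division by $|\mu_{J_0}|^k$, the sequence equals
\[
2\operatorname{Re}(c_{J_0}e^{ik\theta})+o(1),\qquad \theta\notin\pi\mathbb Z.
\]
The leading term is bounded, with Ces\`aro mean zero and mean square $2|c_{J_0}|^2>0$. So the sequence takes both signs infinitely often, which is a contradiction.

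Thus $|\mu_r|>|\mu_{r+1}|$. The list $\mu_1,\dots,\mu_r$ is then closed under conjugation, and the term $J_0$ dominates \eqref{eq:seq}. Eventual constancy of the sign gives $\mu_{J_0}>0$. The list therefore has an even number of nonreal members and an even number of negative members.
\end{proof}

\subsection{Termination with constant relaxation}
The proof compares the types of the $r$ dominant eigenvalues at the two ends of $\I$. They differ by Lemma~\ref{lem:ends}, while Lemma~\ref{lem:parity} prevents their sum from changing.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as} holds, and let $\I\subset(0,\infty)$ be any open interval containing the roots of $\chi(\cdot,\gamma-1)$. Then relaxed ADMM has a terminating schedule with constant relaxation $\gamma$ and all penalties in $\I$.
\end{theorem}
\begin{proof}
We continue with one irreducible block, and suppose that $r\ge1$. For regular $\tau\in\I$, call $\mu_1,\dots,\mu_r$ the \emph{dominant} eigenvalues. Let $\Sigma(\tau)$ be the sum of the types of the positive dominant eigenvalues. By Lemma~\ref{lem:ends},
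\begin{equation}\label{eq:contr}
\Sigma(\tau)=-r\quad\text{for }\tau<t_1(\kappa),\qquad \Sigma(\tau)=r\quad\text{for }\tau>t_{2p}(\kappa).
\end{equation}
Near a regular point $\Sigma$ is constant, since the eigenvalues are simple and $|\mu_r|>|\mu_{r+1}|$. By Lemma~\ref{lem:regular}, we obtain a contradiction if we show that $\Sigma$ has the same value on both sides of each nonregular point $\tau_0\in\I$.

Let $a$ be the $r$th largest modulus of an eigenvalue of $T(\tau_0)$, counted with multiplicity. We have $a>0$, because $T(\tau_0)^p\in\mathcal W$ has rank at least $r$. For $\tau$ close to $\tau_0$, the eigenvalues of $T(\tau)$ form clusters around the distinct eigenvalues of $T(\tau_0)$, which we call centers. Clusters whose centers have modulus greater than $a$ are entirely dominant. Clusters whose centers have modulus less than $a$ contain no dominant eigenvalue. Positive dominant eigenvalues thus occur only in clusters with real center at least $a$.

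Consider such a center, $(\nu_0-\kappa)/(\nu_0+1)$ with $\nu_0>\kappa$. By (B3), exactly one $j$ satisfies $t_j(\nu_0)=\tau_0$. The real members of the cluster correspond to the real solutions of $t_j(\nu)=\tau$ near $\nu_0$. Since $t_j$ is analytic and nonconstant,
\[
t_j(\nu)=\tau_0+c(\nu-\nu_0)^d+O(|\nu-\nu_0|^{d+1})
\]
for some $c\ne0$ and $d\ge1$. There are two cases.
\begin{itemize}
\item[(i)] If $d$ is odd, the cluster has exactly one real member on each side of $\tau_0$. Its type is the sign of $c$ on both sides.
\item[(ii)] If $d$ is even, the cluster has no real member on one side of $\tau_0$. On the other side it has two, of opposite types.
\end{itemize}
A cluster with center greater than $a$ therefore makes the same contribution to $\Sigma$ on both sides. Its number of positive members also has the same parity on both sides.

It remains to treat the cluster with center $a$, if there is one. By Lemma~\ref{lem:parity} and the preceding paragraph, its number of positive \emph{dominant} members has the same parity on both sides. In case (i), its real member is thus dominant on both sides or on neither. In case (ii), the parity is even, so its two real members are both dominant or both nondominant, and they contribute zero. In either case $\Sigma$ does not change at $\tau_0$.

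This contradicts \eqref{eq:contr}. Hence $r=0$ for every irreducible block, and the theorem follows.
\end{proof}

We now return to the full pair $(P,Q)$ and the polynomial \eqref{eq:chi}. The next proof is a dimension count in the manner of von Neumann and Wigner \cite{NW}.

\begin{theorem}\label{thm:generic}
The pairs $(P,Q)$ with $\gamma_*(P,Q)\ge2$ lie in the zero set of a nonzero polynomial. For each fixed $Q$ with simple eigenvalues, the same is true of the matrices $P$ with $\gamma_*(P,Q)\ge2$.

For every other pair, and every $\gamma$ in the nonempty interval $(\gamma_*,2]$, there is a terminating schedule with constant relaxation $\gamma$. If the spectra of $P$ and $Q$ lie in $[\sigma_-,\sigma_+]$, its penalties can be taken in any open interval containing $[1/\sigma_+,1/\sigma_-]$.
\end{theorem}
\begin{proof}
We have $\gamma_*\ge2$ exactly when $\chi(\cdot,\nu)$ has a multiple root for some $\nu\ge1$. This is a semialgebraic condition. We use three standard facts \cite{BCR}: the dimension of a semialgebraic family is at most the dimension of its base plus the largest dimension of a fiber; projections do not increase dimension; and a semialgebraic set has the dimension of its Zariski closure. It therefore suffices to fix $Q$ with simple eigenvalues and to show that the exceptional $P$ have positive codimension.

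At $\nu=1$, we have $L=(I-\tau P)(I-\tau Q)$. A multiple root means that $P$ has a repeated eigenvalue or shares one with $Q$. These conditions have positive codimension.

Now fix $\nu>1$ and $\tau>0$. Let $F=\nu I-\tau Q$, let $F^\dagger$ be its pseudoinverse, and let $\Pi$ be the orthogonal projection onto its range. Then
\[
L(\tau,\nu)=(I-\nu\tau Q)-\tau PF.
\]
The map $x\mapsto w=Fx$ is injective on $\ker L$, since $Fx=0$ gives $Lx=(1-\nu^2)x$. For $x\in\ker L$, applying $\Pi$ yields
\[
\big(\tau\,\Pi P\Pi-(I-\nu\tau Q)F^\dagger\big)w=0.
\]
If $\tau$ is a multiple root, Lemma~\ref{lem:real} shows that this symmetric operator on the range of $F$ has nullity at least two. Symmetric matrices of nullity at least two have codimension three, or do not exist, and $P\mapsto\Pi P\Pi$ maps onto the symmetric operators on that range. So the exceptional $P$ have codimension at least three for each $(\tau,\nu)$. Their union over these two parameters has codimension at least one.

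The existence of the schedule follows from Theorem~\ref{thm:main}. To locate the penalties, let $\tau>0$ lie outside $[1/\sigma_+,1/\sigma_-]$. Then $C_P$ and $C_Q$ are definite with the same sign, so $C_PC_Q$ has its spectrum in $(0,1)$. By \eqref{eq:TN} and \eqref{eq:PR}, all eigenvalues of $N(\tau)$ exceed $1\ge\gamma-1$. Hence $\tau$ is not a root of $\chi(\cdot,\gamma-1)$.
\end{proof}

By Proposition~\ref{prop:no}, every relaxation bound $\Gamma<2$ fails on an open set of pairs. The constant $2$ in Theorem~\ref{thm:generic} is therefore the smallest possible.

\section{Applications}\label{sec:app}
\paragraph{Regularized least squares}
Consider $\min_x\frac12\|Dx-c\|^2+\frac12\|Rx\|^2$, split by the constraint $u-v=0$, where $D$ and $R$ have full column rank. Here $P=(D^TD)^{-1}$ and $Q=(R^TR)^{-1}$. If $R$ has distinct singular values, then for almost every $D$ there is a schedule with constant $\gamma<2$ that solves the problem exactly for all measurements $c$.

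\paragraph{Smooth problems}
Termination on the quadratic model raises the local order of convergence for non-quadratic objectives.

\begin{corollary}\label{cor:quad}
Let $A$ and $B$ have full row rank, and let $(u^*,v^*,\lambda^*)$ be a primal-dual solution of \eqref{eq:prob}. Suppose that $h$ and $g$ have Lipschitz, positive definite Hessians near $u^*$ and $v^*$. Define $P,Q$ by \eqref{eq:PQ} at the solution, and let $\gamma>\gamma_*(P,Q)$. Then there are a constant $C$ and a periodic penalty sequence, of some period $\ell$, such that
\[
\|\lambda_{(j+1)\ell}-\lambda^*\|\le C\|\lambda_{j\ell}-\lambda^*\|^2\qquad(j\ge0)
\]
whenever $(v_0,\lambda_0)$ is close enough to $(v^*,\lambda^*)$ and $\nabla g(v_0)=B^T\lambda_0$.
\end{corollary}
\begin{proof}
By the inverse function theorem, $\hat h$ and $\hat g$ have Lipschitz Hessians near $\lambda^*$, equal to $P$ and $Q$ at $\lambda^*$. By the implicit function theorem, \eqref{eq:drs} defines a map near $\lambda^*$ that fixes $\lambda^*$ and has a Lipschitz derivative, equal there to $T(\tau,\gamma)$. The composition of these maps along a schedule from Theorem~\ref{thm:main} has derivative zero at $\lambda^*$. Taylor's formula gives the estimate, and the estimate keeps the iterates near $\lambda^*$.
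\end{proof}

\paragraph{Problems with two constraints}
When $p=2$, a direct argument covers every pair and bounds the length of the schedule.

\begin{proposition}\label{prop:two}
If $p=2$ and $\gamma=2$, every pair $(P,Q)$ has a terminating schedule of at most three steps.
\end{proposition}
\begin{proof}
Take orthonormal coordinates with $Q=\diag(\beta_1,\beta_2)$. By \eqref{eq:PR}, $T(1/\beta_i)e_i=0$. If $P$ and $Q$ commute, we may take $P$ diagonal too, and these two steps terminate. Otherwise we may assume that $\beta_1<\beta_2$ and $P_{12}\ne0$. The off-diagonal entry of $C_P$ is $-2\tau P_{12}/\det(I+\tau P)$, which has one sign $\varepsilon$ for all $\tau>0$.

The first step $T(1/\beta_2)$ maps $\R^2$ onto a line $\R x$. If $x$ lies on a coordinate axis, one more step annihilates it. Otherwise it suffices to find $\tau>0$ such that $T(\tau)x$ lies on an axis. If there were none, both coordinates of $T(\tau)x$ would keep the signs they have at $\tau=0$, where $T=I$. At $\tau=1/\beta_2$ the second coordinate has the sign of $\varepsilon x_1$, so $\varepsilon x_1x_2>0$. At $\tau=1/\beta_1$ the first coordinate has the sign of $-\varepsilon x_2$, so $\varepsilon x_1x_2<0$. This is a contradiction.
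\end{proof}

\section{Example}\label{sec:example}
Consider the noncommuting pair
\[
P=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad Q=\begin{pmatrix}7/4&0\\0&2\end{pmatrix}.
\]
Its four eigenvalues are distinct. By Lemma~\ref{lem:real}, a multiple root of $\chi(\cdot,\nu)$ with $\nu>1$ would force $L(\tau,\nu)=0$, making $PQ$ symmetric. Hence $\gamma_*<2$.

For $\gamma=2$, the penalties $1/2,\ 5/9,\ 4/7$ terminate. The first step has range $\R(4,-15)^T$. At $\tau=5/9$, the matrix $I-\tau Q$ maps this line to $\R(1,15)^T$, and $C_P$ is a multiple of $\left(\begin{smallmatrix}1&-15\\-15&1\end{smallmatrix}\right)$. The second step therefore leaves the error in $\R e_1$, and the third annihilates it.

Two steps with $\gamma=2$ are not enough. No single step is zero, so both would have to be singular, with the range of the first equal to the kernel of the second. Table~\ref{tab} lists all singular steps and shows that this does not occur. Thus Proposition~\ref{prop:two} is sharp, and the count of $p$ steps from the commuting case does not carry over.

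\begin{table}[h]
\centering
\caption{The four singular steps of the example, for $\gamma=2$.}\label{tab}
\begin{tabular}{|c||c|c|c|c|}
\hline
Penalty $\tau$ & $1/3$ & $1/2$ & $4/7$ & $1$\\ \hline
Kernel spanned by & $(4,5)$ & $(0,1)$ & $(1,0)$ & $(4,-3)$\\
Range spanned by & $(20,-19)$ & $(4,-15)$ & $(60,-1)$ & $(12,11)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
The exact solvability behind ARADMM extends from scalar curvatures to almost every pair of matrix curvatures. A finite sequence of penalties replaces the single step, and the relaxation can be held at a constant below $2$. On these problems the relaxed method can reach the solution exactly, while vanilla ADMM is at best linearly convergent under any choice of penalties.

The threshold $\gamma_*$ is sharp for $p=1$; in higher dimensions we have proved only that it is sufficient. For $p\ge3$, we have not decided whether all the exceptional pairs of Theorem~\ref{thm:generic} terminate at $\gamma=2$, nor how long a schedule must be. A bound on the length depending only on $p$ would settle both points, since the pairs that terminate within a given number of steps form a closed set.

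\begin{thebibliography}{99}\small
\bibitem{ABDT} F.~Atenas, H.~H. Bauschke, M.~N. Dao, and M.~K. Tam. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428.
\bibitem{BV} G.~Birkhoff and R.~S. Varga. Implicit alternating direction methods. \emph{Trans. Amer. Math. Soc.}, 92:13--24, 1959.
\bibitem{BVY} G.~Birkhoff, R.~S. Varga, and D.~Young. Alternating direction implicit methods. \emph{Advances in Computers}, 3:189--273, 1962.
\bibitem{BG} J.~Bochi and N.~Gourmelon. Some characterizations of domination. \emph{Math. Z.}, 263, 2009.
\bibitem{BM} J.~Bochi and I.~D. Morris. Continuity properties of the lower spectral radius. \emph{Proc. London Math. Soc.}, 110, 2015. arXiv:1309.0319.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{EB} J.~Eckstein and D.~P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.}, 55, 1992.
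\bibitem{GaM} D.~Gabay and B.~Mercier. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. \emph{Comput. Math. Appl.}, 2, 1976.
\bibitem{Ghadimi} E.~Ghadimi, A.~Teixeira, I.~Shames, and M.~Johansson. Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems. \emph{IEEE Trans. Automat. Control}, 60, 2015.
\bibitem{GM} R.~Glowinski and A.~Marroco. Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non lin\'eaires. \emph{RAIRO Anal. Num\'er.}, 9, 1975.
\bibitem{GLR} I.~Gohberg, P.~Lancaster, and L.~Rodman. \emph{Indefinite Linear Algebra and Applications}. Birkh\"auser, 2005.
\bibitem{Katz} N.~M. Katz. \emph{Exponential Sums and Differential Equations}. Princeton University Press, 1990.
\bibitem{LFP} J.~Liang, J.~Fadili, and G.~Peyr\'e. Local convergence properties of Douglas--Rachford and ADMM. arXiv:1606.02116.
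\bibitem{LGF} J.~Lin, P.~J. Goulart, and L.~Furieri. Learning over-relaxation policies for ADMM with convergence guarantees. arXiv:2604.26932.
\bibitem{LT} D.~A. Lorenz and Q.~Tran-Dinh. Non-stationary Douglas--Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. \emph{Comput. Optim. Appl.}, 74, 2019.
\bibitem{Paterson} M.~S. Paterson. Unsolvability in $3\times3$ matrices. \emph{Stud. Appl. Math.}, 49, 1970.
\bibitem{PR} D.~W. Peaceman and H.~H. Rachford, Jr. The numerical solution of parabolic and elliptic differential equations. \emph{J. Soc. Indust. Appl. Math.}, 3:28--41, 1955.
\bibitem{Pearcy} C.~Pearcy. On convergence of alternating direction procedures. \emph{Numer. Math.}, 4:172--176, 1962.
\bibitem{ST} L.~A.~B. San Martin and P.~A. Tonelli. Semigroup actions on homogeneous spaces. \emph{Semigroup Forum}, 50, 1995.
\bibitem{Song} J.~Song, W.~Lu, Y.~Lei, Y.~Tang, Z.~Pan, and J.~Duan. Optimizing ADMM and over-relaxed ADMM parameters for linear quadratic problems. In \emph{AAAI}, 2024. arXiv:2401.00657.
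\bibitem{NW} J.~von Neumann and E.~Wigner. \"Uber das Verhalten von Eigenwerten bei adiabatischen Prozessen. \emph{Phys. Z.}, 30, 1929.
\bibitem{Widlund} O.~B. Widlund. On the rate of convergence of an alternating direction implicit method in a noncommutative case. \emph{Math. Comp.}, 20:500--515, 1966.
\bibitem{AADMM} Z.~Xu, M.~A.~T. Figueiredo, and T.~Goldstein. Adaptive ADMM with spectral penalty parameter selection. In \emph{AISTATS}, 2017.
\bibitem{ARADMM} Z.~Xu, M.~A.~T. Figueiredo, X.~Yuan, C.~Studer, and T.~Goldstein. Adaptive relaxed ADMM: convergence theory and practical implementation. In \emph{CVPR}, 2017. arXiv:1704.02712.
\bibitem{Young} D.~Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. and Phys.}, 32, 1953.
\end{thebibliography}

\end{document}
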